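# Able to Memorize: on the Cost of Not Fitting for Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a model must be *able* to memorize in order to predict well. The data follow an overparameterized Gaussian linear model with $d/n\to\gamma>1$ and noise variance $\sigma^2$, but the model class is an arbitrary set of functions fixed in advance. We minimize the excess prediction risk over all classes whose best training error is at least $\epsilon^2$. Without noise we solve this problem exactly. The optimal way to limit capacity is to bound the outputs, and the cost is $\epsilon^{2\gamma}$ times an explicit logarithmic factor, whereas linear predictors pay order $\epsilon^2$. With noise, the cost is positive exactly above the threshold of order $\sigma^4$ known for linear predictors. We find its low-noise asymptotics and its critical exponent. The necessity of being able to fit extends to general priors and sub-Gaussian features with any covariance.

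## 1 Introduction

Modern model classes can fit their training labels almost perfectly and still predict well [16]. Cheng, Duchi and Kuditipudi [5] showed that such close fitting can be necessary. In overparameterized linear regression, an optimal estimator of the coefficient vector must have training error $O(\sigma^4)$. Forcing a much larger training error $\epsilon^2$ costs order $\epsilon^2$ in prediction risk.

Their estimators may depend on the data in any way, but the resulting predictor is linear in the test input. This restriction cannot simply be dropped. Altering the Bayes predictor at the $n$ training inputs produces any training error one likes, at no cost in risk. The theory therefore seems to say nothing about neural networks, trees, or even a linear model followed by a saturating output unit.

The altered predictor, however, only declines to fit. Capacity control in the classical sense fixes a class that is *unable* to fit. This suggests the problem

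$$
\begin{aligned}
\underset{\mathcal F}{\text{minimize}}\quad&\text{the excess risk of the best learner with values in }\mathcal F\\
\text{subject to}\quad&\mathbb E\inf_{f\in\mathcal F}\frac1n\sum_{i=1}^n\big(f(x_i)-y_i\big)^2\ge\epsilon^2,
\end{aligned}
\tag{1}
$$

where $\mathcal F$ ranges over all sets of functions on $\mathbb R^d$. We assume no smoothness, convexity or parametrization.

The threshold of [5] survives in problem (1), but the linear growth does not. In the noiseless model, and in the low-noise model down to training errors below the noise floor, the optimal class consists of all functions with $|f|\le t$ (Theorem 1). The ratio $d/n$ then appears as the *exponent* of the cost. Theorem 2 describes the cost closer to the threshold, and Theorem 3 treats general features and priors.

The main difficulty is that an arbitrary class can hide enormous errors on sets of tiny probability. We construct a member of the class for which the training inputs have a bounded likelihood ratio against fresh inputs. A one-dimensional transport map makes the resulting bound exact.

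### 1.1 Related work

Feldman [8] and Brown et al. [3] proved that memorization is necessary in certain discrete learning problems. We take our model, and the idea of bounding training error from below, from [5]. The closest later work is by Cheng and Barber [4]. They allow general priors and bound the Bayes training error through the prior's Fisher information and variance. Ghosh and Belkin [9] bound the cost of fitting too well, and Simon et al. [14] show that overfitting is obligatory for ridge regression with power-law spectra. All four papers concern predictors linear in given features. Ranade and Sahai [13] give a model in which good linear predictors must misfit, and observe that nonlinear aggregation escapes their bound. We know of no earlier treatment of problem (1).

Our construction is related to projection pursuit. Bickel, Kur and Nadler [2] and Montanari and Zhou [12] study which laws arise as weak limits of projections of a Gaussian cloud. The idea of realizing a prescribed projection by interpolation when $d>n$ comes from that literature. We need a uniform likelihood-ratio bound in place of weak convergence. The proof of Theorem 3 uses the exponential mechanism [11] and the principle that privacy transfers bounds between population and sample [7].

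## 2 Problem formulation

We observe $y=X\theta+w$, where $X\in\mathbb R^{n\times d}$ has i.i.d. rows $x_i^\top$ and $X,\theta,w$ are independent.

**Assumption A1** (Gaussian model). We have $x_i\sim\mathsf N(0,I_d)$, $\theta\sim\mathsf N(0,I_d/d)$ and $w\sim\mathsf N(0,\sigma^2I_n)$ with $\sigma\ge0$, and $d/n\to\gamma\in(1,\infty)$.

Let $x$ be a fresh input, and write $\ell_v(x)=v^\top x$ and $\mu=\mathbb E[\theta\mid X,y]$. A *model class* $\mathcal F$ is a nonempty set of Borel functions that are square integrable under the law of $x$. It may depend on the distribution of the data, but not on the data. Any learner $\hat f$ satisfies

$$
\mathbb E(\hat f(x)-x^\top\theta)^2=\mathbb E(x^\top\mu-x^\top\theta)^2+\mathbb E\|\hat f-\ell_\mu\|_{L^2}^2 .
$$

We therefore define

$$
\mathsf{Excess}(\mathcal F)=\mathbb E\inf_{f\in\mathcal F}\|f-\ell_\mu\|_{L^2}^2,\qquad
\mathsf{Train}(\mathcal F)=\mathbb E\inf_{f\in\mathcal F}\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2 .
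$$

Passing to a countable $L^2$-dense subclass preserves the first infimum and can only increase the second. We always do so, which settles measurability. The value of problem (1) is the *cost of being unable to fit*,

$$
\mathsf{Cost}_n(\epsilon)=\inf\{\mathsf{Excess}(\mathcal F):\mathsf{Train}(\mathcal F)\ge\epsilon^2\}.
$$

A statement about $\mathsf C_\sigma(\epsilon)$ is asserted for both $\liminf_n\mathsf{Cost}_n(\epsilon)$ and $\limsup_n\mathsf{Cost}_n(\epsilon)$.

## 3 Main results

### 3.1 The isotropic case

Put $K=XX^\top/d$. The posterior mean is the ridge estimator $\mu=d^{-1}X^\top(K+\sigma^2I)^{-1}y$, with fitted values $\hat y=X\mu$ and residuals $r=y-\hat y$. Let $H$ be the Marchenko–Pastur limit of the spectrum of $K$, and set

$$
\tau^2=1+\sigma^2,\qquad
\hat\tau^2=\int\frac{s^2\,dH(s)}{s+\sigma^2},\qquad
m^2=\frac1\gamma\int\frac{s\,dH(s)}{s+\sigma^2},\qquad
\epsilon_\sigma^2=\int\frac{\sigma^4\,dH(s)}{s+\sigma^2}.
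$$

These are the limiting variances of a label, a fitted value, a fresh prediction $x^\top\mu$, and a residual. The last is the memorization threshold of [5].

The Bayes predictor takes larger values on its training inputs than on fresh ones. Appendix A shows that the ratio of variances is

$$
\kappa:=\hat\tau^2/m^2=\gamma+\epsilon_\sigma^2/\sigma^2,
\tag{2}
$$

read as $\gamma$ when $\sigma=0$. Forbidding large outputs should thus hurt the fit much more than the risk. For $G\sim\mathsf N(0,1)$, write

$$
\psi_a(t)=\mathbb E(|aG|-t)_+^2,\qquad S_a(t)=\mathbb P(|aG|>t).
$$

The class $\mathcal B_t=\{f:|f|\le t\}$ has limiting training error $\psi_\tau(t)$ and limiting excess risk $\psi_m(t)$. Our first theorem says that no class does better.

**Theorem 1.** *Let Assumption A1 hold, let $0<\epsilon<\tau$, and let $t$ solve $\psi_\tau(t)=\epsilon^2$.*

*(i)* (**exact cost without noise**) *If $\sigma=0$, then $\mathsf C_0(\epsilon)=\psi_{1/\sqrt\gamma}(t)$.*

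*(ii)* (**exact cost with noise**) *There are $\sigma_0,A>0$, depending only on $\gamma$, such that $\mathsf C_\sigma(\epsilon)=\psi_m(t)$ whenever $0<\sigma\le\sigma_0$ and $\epsilon^2\ge A\sigma^2/\log(1/\sigma)$.*

*(iii)* (**power law**) *As $\epsilon\downarrow0$,*

$$
\mathsf C_0(\epsilon)\sim\gamma^{-5/2}\big(8\pi\log^3(1/\epsilon)\big)^{(\gamma-1)/2}\,\epsilon^{2\gamma}.
$$

When $\sigma=0$, the clipped Bayes predictor minimizes the empirical risk over $\mathcal B_t$. Part (i) therefore also gives the exact cost of not fitting for empirical risk minimization over arbitrary fixed classes.

The next theorem, proved in Appendix C, treats smaller training errors.

**Theorem 2.** *Let Assumption A1 hold with $\sigma>0$, and put $\Delta=\epsilon^2-\epsilon_\sigma^2$.*

*(i)* (**threshold**) *$\mathsf C_\sigma(\epsilon)=0$ if $\epsilon\le\epsilon_\sigma$, and $\mathsf C_\sigma(\epsilon)>0$ otherwise.*

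*(ii)* (**critical exponent**) *For fixed $\sigma$, as $\Delta\downarrow0$,*

$$
\mathsf C_\sigma(\epsilon)=
\begin{cases}
(1+o(1))\dfrac{(\kappa(2-\kappa))^{3/2}}{4\gamma^2m^2\sigma^4}\,\Delta^2&\text{if }\kappa<2,\\[2mm]
\Delta^{\kappa+o(1)}&\text{if }\kappa\ge2 .
\end{cases}
$$

*(iii)* (**low noise**) *Fix $\eta\in(0,1)$. As $\sigma\downarrow0$, uniformly over $\eta\sigma^4\le\Delta\le1-\eta$,*

$$
\mathsf C_\sigma(\epsilon)=(1+o(1))\,\mathsf C_0(\sqrt\Delta).
$$

Any class that supports asymptotically optimal prediction must therefore be able to fit to accuracy $O(\sigma^4)$. The penalty for lacking this ability is nevertheless much smaller than for linear predictors. Staying at the noise floor $\epsilon^2=\sigma^2$ costs a linear predictor order $\sigma^2$ [5], while the best class pays order $\sigma^{2\gamma}\log^{3(\gamma-1)/2}(1/\sigma)$.

### 3.2 General features and priors

The necessity statement needs neither isotropy nor Gaussianity.

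**Assumption A2.** We have $d\le\gamma n$ and $\Sigma=\mathbb Exx^\top\succ0$, and the $w_i$ are i.i.d. For some $L\ge1$ and all $v\ne0$,

$$
\mathbb E\exp\Big(\frac{(v^\top x)^2}{L^2\,v^\top\Sigma v}\Big)\le2,\qquad
\mathbb Ew_1^4\le L^4,\qquad
\mathbb E(\theta^\top\Sigma\theta)^2\le L^4 .
$$

**Theorem 3.** *Let Assumption A2 hold, and let $\epsilon_*^2=n^{-1}\mathbb E\|y-X\mu\|^2$ be the Bayes training error.*

*(i)* (**necessity**) *For every $\eta>0$ there is $\delta=\delta(\eta,\gamma,L)>0$ such that every class with $\mathsf{Excess}(\mathcal F)\le\delta$ has $\mathsf{Train}(\mathcal F)\le\epsilon_*^2+\eta$.*

*(ii)* (**sharpness**) *If $\theta$ and $w$ are as in Assumption A1 with $\sigma>0$, $\|\Sigma\|\le1$ and $d\asymp n$, then $\mathsf{Cost}_n(\epsilon_*)\to0$.*

Part (i) holds for every $n$ and involves no condition number. Any upper bound on the Bayes training error, such as those in [4, 5], thus becomes a necessary condition on arbitrary model classes. The proof is in Appendix D.

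## 4 Proof of Theorem 1

### 4.1 Reduction to a scalar problem

The lemmas of this section also serve for Theorem 2. Let $(\hat Y,R)$ be centered Gaussian with

$$
\mathbb E\hat Y^2=\hat\tau^2,\qquad\mathbb ER^2=\epsilon_\sigma^2,\qquad\mathbb E\hat YR=\sigma^2\gamma m^2,
$$

and let $Y=\hat Y+R$. These are the limits of $\hat y_1,r_1,y_1$. Let $q$ be the $\mathsf N(0,m^2)$ density and $\|\cdot\|_q$ the norm of $L^2(q)$.

Let $Z$ be either $Y$ or $\hat Y$, with variance $\zeta^2>m^2$. Put $M^2=1/\gamma+\sigma^2/(\gamma-1)$ in the first case and $M^2=m^2$ in the second. We call a continuous map $T$ *feasible for $Z$* if $U=T(Z)$ and $a=\mathbb E[UZ]/\zeta^2$ satisfy

$$
N^2:=a^2M^2+\frac{\mathbb E(U-aZ)^2}{\gamma-1}<m^2 .
\tag{3}
$$

Here $N$ is the limiting norm needed to interpolate the transformed labels or fitted values. Let $Q_n$ be the law of $(x,v)$ when $x\sim\mathsf N(0,I_d)$ and $v$ is independent and uniform on the sphere of radius $m$.

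**Lemma 4.1.** *Let $T$ be feasible for $Z$, and suppose $U$ has a density $p\le\lambda q$. There are random vectors $v=v_n$ of norm $m$, coupled with the data, with the following properties.*

*(a) The triples $(x_i,y_i,v)$ have a common law, which is invariant under simultaneous orthogonal transformations of $x_i$ and $v$.*

*(b) The law $P_n$ of $(x_1,v)$ satisfies $P_n\le(\lambda+o(1))Q_n$.*

*(c) The law of $(\|x_1\|,x_1^\top v,y_1)$ is within $o(1)$ of $\mathrm{Law}(\|x_1\|)\otimes\mathrm{Law}(U,Y)$ in total variation.*

We prove this in Appendix B. It turns an inequality for functions of one variable into a bound for all classes.

**Lemma 4.2.** *In the setting of Lemma 4.1, let $\Phi$ be concave on $[0,\infty)$ with $\Phi(\delta)-\lambda\delta$ nondecreasing. Suppose that*

$$
\mathbb E(\phi(U)-Y)^2\le\Phi(\|\phi-\mathrm{id}\|_q^2)\qquad\text{for all }\phi\in L^2(q).
$$

*If $\delta>0$ and $\liminf_n\mathsf{Cost}_n(\epsilon)\le\delta$, then $\epsilon^2\le\Phi(\delta)$.*

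*Proof.* Let $\lambda_1\ge\lambda$ be a supergradient of $\Phi$ at $\delta$, and fix $\lambda_2>\lambda_1$. For every $\phi$,

$$
\mathbb E(\phi(U)-Y)^2-\lambda_2\|\phi-\mathrm{id}\|_q^2\le\Phi(\delta)-\lambda_1\delta .
\tag{4}
$$

Along a subsequence, take classes with $\mathsf{Train}\ge\epsilon^2$ and $\mathsf{Excess}\le\delta+o(1)$. The function $D(v)=\mathrm{dist}(\ell_v,\mathcal F)$ is $1$-Lipschitz. Since $m\mu/\|\mu\|$ is uniform on the sphere and $\mathbb E(\|\mu\|-m)^2\to0$, we have $\mathbb E_{Q_n}D(v)^2\le\delta+o(1)$.

Let $f_v$ be the first member of $\mathcal F$ with $\|f_v-\ell_v\|^2\le D(v)^2+1/n$, and put $h(x,v)=f_v(x)-x^\top v$. Take $v$ from Lemma 4.1 and set $e=y_1-x_1^\top v$. Using $f_v$ as a candidate in the definition of $\mathsf{Train}$ gives

$$
\epsilon^2-\lambda_2\delta-o(1)\le\mathcal L_n(h):=\mathbb E(h(x_1,v)-e)^2-\lambda_2\mathbb E_{Q_n}h^2 .
$$

Let $\Lambda=dP_n/dQ_n$ and $\bar e=\mathbb E[e\mid x_1,v]$. By (a), both are functions of $W=(\|x_1\|,x_1^\top v)$. We have

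$$
\mathcal L_n(h)=\mathbb Ee^2-\mathbb E_{Q_n}\big[2\Lambda\bar eh+(\lambda_2-\Lambda)h^2\big].
$$

By (b), $\lambda_2-\Lambda$ is eventually bounded away from zero. So $\mathcal L_n$ is maximized over $L^2(Q_n)$ by $h_n=-\Lambda\bar e/(\lambda_2-\Lambda)$, a function of $W$. Also by (b), $\mathbb Ee^4$ and hence $\mathbb E_{Q_n}h_n^4$ are bounded. Truncating $h_n$ at $\pm B$ therefore lowers $\mathcal L_n$ by at most $C/B^2$, uniformly in $n$.

Call the truncated function $h_n^B$. Under $Q_n$, the law of $W$ is within $o(1)$ of $\mathrm{Law}(\|x_1\|)\otimes\mathsf N(0,m^2)$ in total variation. Together with (c) and the fourth-moment bound, this shows that $\mathcal L_n(h_n^B)$ is, up to $o(1)$, an average over $\xi=\|x_1\|$ of the left side of (4) at $\phi(u)=u+h_n^B(\xi,u)$. Letting $n\to\infty$ and then $B\to\infty$ gives $\epsilon^2-\lambda_2\delta\le\Phi(\delta)-\lambda_1\delta$. Now let $\lambda_2\downarrow\lambda_1$. ∎

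### 4.2 A transport certificate for clipping

Fix $t>0$ and let $[u]_t$ denote $u$ clipped to $[-t,t]$. Let $p_\zeta$ be the density of $Z$, and set

$$
c=m/\zeta<1,\qquad\lambda=\frac{\mathbb E(Z-t)_+}{\mathbb E(mG-t)_+}.
$$

On $(t,\infty)$, the measures

$$
\nu_1(dz)=(z-t)p_\zeta(z)\,dz,\qquad\nu_2(du)=\lambda(u-t)q(u)\,du
$$

have equal mass. Let $T_t$ be the odd continuous map that is the identity on $[0,t]$ and the increasing transport of $\nu_1$ to $\nu_2$ on $(t,\infty)$. Put $U=T_t(Z)$.

**Lemma 4.3.** *(a) For $z\ge t$, we have $cz\le T_t(z)\le t+c(z-t)$.*

*(b) The density $p$ of $U$ satisfies $p\le\lambda q$.*

*(c) For all $\phi\in L^2(q)$,*

$$
\mathbb E(\phi(U)-Z)^2\le\psi_\zeta(t)+\lambda\big(\|\phi-\mathrm{id}\|_q^2-\psi_m(t)\big).
$$

*Proof.* (a) The density of $\nu_2$ relative to the image of $\nu_1$ under $z\mapsto cz$ is proportional to $(u-t)_+/(u-ct)$, which is nondecreasing. Relative to the image under $z\mapsto t+c(z-t)$, it is proportional to $e^{-(1-c)tu/m^2}$, which is decreasing. So $\nu_2$ lies stochastically between the two images. Comparing quantiles gives the claim.

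(b) For $u=T_t(z)>t$, the change of variables formula gives $(z-t)p(u)=\lambda(u-t)q(u)$, and $u\le z$ by (a). On $[-t,t]$ we have $p=p_\zeta$. The ratio $p_\zeta/q$ increases with $|u|$, and $\lambda$ is a weighted average of this ratio over $(t,\infty)$.

(c) Write $\phi=[\,\cdot\,]_t+g$. Since $[U]_t=[Z]_t$,

$$
\begin{aligned}
\mathbb E(\phi(U)-Z)^2&=\psi_\zeta(t)-2\mathbb E\big[g(U)(Z-[Z]_t)\big]+\mathbb Eg(U)^2,\\
\lambda\|\phi-\mathrm{id}\|_q^2&=\lambda\psi_m(t)-2\lambda\mathbb E\big[g(mG)(mG-[mG]_t)\big]+\lambda\|g\|_q^2 .
\end{aligned}
$$

The middle terms are equal by the definition of $T_t$. The last terms are ordered by (b). ∎

**Lemma 4.4.** *There are $\sigma_0,A'>0$, depending only on $\gamma$, such that for $0\le\sigma\le\sigma_0$ the map $T_t$ is feasible for $\hat Y$ for every $t>0$, and feasible for $Y$ whenever $S_\tau(t)>A'\sigma^2$. For any fixed $\sigma$, it is feasible for $\hat Y$ for all large $t$.*

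*Proof.* By Lemma 4.3(a), $U$ lies between $cZ$ and $Z$, so $c\le a\le1$. Expanding $\mathbb E[(Z-U)(U-cZ)]\ge0$ gives $\mathbb E(U-aZ)^2\le\zeta^2(1-a)(a-c)$. Hence

$$
N^2\le aM^2+(1-a)\frac{\zeta(\zeta-m)}{\gamma-1}.
\tag{5}
$$

Lemma 4.3(a) and Gaussian integration by parts also give

$$
1-a\ge\frac{1-c}{\zeta^2}\,\mathbb E\big[|Z|(|Z|-t)_+\big]=(1-c)S_\zeta(t).
\tag{6}
$$

As $\sigma\to0$, the fraction in (5) tends to $1/(\gamma+\sqrt\gamma)$, while $m^2\to1/\gamma$ and $c\to\gamma^{-1/2}$. So there is $b=b(\gamma)>0$ such that, for small $\sigma$,

$$
N^2-m^2\le M^2-m^2-bS_\zeta(t).
$$

The difference $M^2-m^2$ is zero for $\hat Y$ and lies in $[0,2\sigma^2/(\gamma-1)]$ for $Y$. This proves the first assertion.

For the second, $\mathbb E(U-aZ)^2\le\mathbb E(U-Z)^2\le\psi_\zeta(t)=o(S_\zeta(t))$ as $t\to\infty$. Since $M=m$, (6) then gives $N^2<m^2$. ∎

### 4.3 Main proof of Theorem 1

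**Part I: Upper bound.** Let $0<t'<t$. Then

$$
\mathsf{Train}(\mathcal B_{t'})\ge\mathbb E(|y_1|-t')_+^2\to\psi_\tau(t')>\epsilon^2,\qquad
\mathsf{Excess}(\mathcal B_{t'})=\mathbb E\psi_{\|\mu\|}(t')\to\psi_m(t').
$$

Letting $t'\uparrow t$ gives $\limsup_n\mathsf{Cost}_n(\epsilon)\le\psi_m(t)$.

**Part II: Lower bound.** We first check that $T_t$ is feasible for $Y$. For $\sigma=0$ this is immediate from Lemma 4.4. For small $\sigma>0$, suppose $S_\tau(t)\le A'\sigma^2$. The Gaussian tail estimates (8) below give $t^2\gtrsim\log(1/\sigma)$, and then

$$
\epsilon^2=\psi_\tau(t)\lesssim S_\tau(t)/t^2\lesssim\sigma^2/\log(1/\sigma).
$$

This is excluded once $A$ is large.

By Lemma 4.3, we may apply Lemma 4.2 with $\Phi(\delta)=\epsilon^2+\lambda(\delta-\psi_m(t))$. Since $\Phi(\delta)<\epsilon^2$ for $\delta<\psi_m(t)$, we obtain $\liminf_n\mathsf{Cost}_n(\epsilon)\ge\psi_m(t)$.

**Part III: The power law.** As $t\to\infty$, $\psi_a(t)\sim4a^5t^{-3}e^{-t^2/2a^2}/\sqrt{2\pi}$. For $\sigma=0$ this gives $e^{-t^2/2}\sim\sqrt{2\pi}\,\epsilon^2t^3/4$ and $t^2\sim4\log(1/\epsilon)$. Substitute these into $\psi_{1/\sqrt\gamma}(t)\sim\gamma^{-5/2}\epsilon^2e^{-(\gamma-1)t^2/2}$. ∎

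## 5 Discussion

The two conclusions of [5] have different scope. The threshold is a property of the learning problem, and no model class avoids it. The linear cost is a property of linear predictors. Once all classes are allowed, it becomes a power law with exponent $d/n$.

Two questions remain open. For fixed $\sigma>0$ and $\epsilon>\epsilon_\sigma$ outside the range of Theorem 1(ii), we have only the asymptotics of Theorem 2, not the exact value. For anisotropic features, the dependence of $\delta$ on $\eta$ in Theorem 3 is very weak, and we do not know the true rate.

## Appendix A. Random matrices and Gaussian tails

We say $\xi_n\to\xi$ *exponentially* if, for each $\eta>0$, $\mathbb P(|\xi_n-\xi|>\eta)$ is exponentially small in $n$.

**Lemma A.1** ([1, 6, 10]). *Under Assumption A1, the extreme eigenvalues of $K$ converge exponentially to $(1\pm\gamma^{-1/2})^2$. For $f$ continuous on $(0,\infty)$, $n^{-1}\mathrm{Tr}f(K)\to\int f\,dH$ exponentially. The law $H$ has mean one, and $g=\int(s+\sigma^2)^{-1}dH(s)$ satisfies*

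$$
1/g=\sigma^2+(1+g/\gamma)^{-1}.
$$

*In particular, $\int s^{-1}dH(s)=\gamma/(\gamma-1)$.*

To obtain (2), put $F=\gamma m^2=1-\sigma^2g=g/(1+g/\gamma)$. Then $\hat\tau^2=1-\sigma^2F$, so

$$
\kappa=\gamma(1/F-\sigma^2)=1+\frac{\gamma}{1+g/\gamma}=1+\gamma-F=\gamma+\sigma^2g .
$$

The eigenvectors of $K$ are Haar distributed, and $y\mid X\sim\mathsf N(0,K+\sigma^2I)$. Concentration of spherical and Gaussian quadratic forms therefore gives, exponentially,

$$
\max_i\Big|f(K)_{ii}-\int f\,dH\Big|\to0,\qquad
\frac1ny^\top f(K)y\to\int(s+\sigma^2)f(s)\,dH(s).
\tag{7}
$$

Thus $\|\mu\|\to m$, and the conditional covariance of $(y_i,\hat y_i)$ given $X$ tends to that of $(Y,\hat Y)$, uniformly in $i$. This limit is nonsingular if $\sigma>0$, and $\hat y=y$ if $\sigma=0$. In both cases the conditional laws converge in total variation. By Jensen's inequality, $\|\mu\|$, $\hat y_1$ and $r_1$ have bounded fourth moments.

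Finally, uniformly for $t\ge0$ and $a$ in a compact subset of $(0,\infty)$,

$$
S_a(t)\asymp\frac{e^{-t^2/2a^2}}{1+t},\qquad
\mathbb E(aG-t)_+\asymp\frac{e^{-t^2/2a^2}}{(1+t)^2},\qquad
\psi_a(t)\asymp\frac{e^{-t^2/2a^2}}{(1+t)^3}.
\tag{8}
$$

Since $\partial_t\psi_a=-4\mathbb E(aG-t)_+$ and $\partial_a\psi_a=2aS_a$, it follows that

$$
-\partial_t\log\psi_a(t)\asymp1+t,\qquad\partial_a\log\psi_a(t)\asymp(1+t)^2 .
\tag{9}
$$

## Appendix B. Proof of Lemma 4.1

Let $z$ be $y$ or $\hat y$, according to $Z$. Fix a large $B$. Set $u_i=T(z_i)$ if $|z_i|\le B$, and otherwise draw $u_i$ independently and uniformly from $[-1,1]$. Define $U_B$ from $Z$ in the same way, and let $a_B,N_B$ be the corresponding quantities in (3).

Since $U_B\to U$ in $L^2$, we have $N_B<m$ for large $B$. The density $p_B$ of $U_B$ has compact support, and

$$
p_B\le p+\tfrac12S_\zeta(B)\mathbf 1_{[-1,1]}\le(\lambda+o_B(1))q .
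\tag{10}
$$

**Part I: The norm of the interpolant.** Let $v_0=X^\top(XX^\top)^{-1}u$, so that $Xv_0=u$ and $\|v_0\|^2=u^\top K^{-1}u/d$. All limits in this part are exponential. By (7), $\|z\|^2/n\to\zeta^2$ and $z^\top K^{-1}z/d\to M^2$.

The pair $(K,z)$ has the law of $(OKO^\top,Oz)$ for each orthogonal $O$. We may therefore write $z=\rho_n\tilde z$ with $\tilde z\sim\mathsf N(0,\zeta^2I_n)$ and $\rho_n\to1$. The rule defining $u_i$ is bounded, and continuous in $z_i$ away from $\pm B$. Bounding each summand by its extrema over $|\rho_n-1|\le\eta$, applying concentration for i.i.d. sums and letting $\eta\downarrow0$, we obtain $\|u\|^2/n\to\mathbb EU_B^2$ and $u^\top z/n\to\mathbb EU_BZ$.

Write $u=a_nz+u^\perp$ with $u^\perp\perp z$. Then $a_n\to a_B$ and $\|u^\perp\|^2/n\to\mathbb E(U_B-a_BZ)^2$. Given $(z,u)$, the law of $K$ is invariant under rotations fixing $z$. In computing the law of $u^\top K^{-1}u$, we may thus give $u^\perp$ a uniformly random direction in $z^\perp$, conditionally independent of $K$. Concentration on the sphere yields

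$$
\frac{z^\top K^{-1}u^\perp}{d}\to0,\qquad
\frac{(u^\perp)^\top K^{-1}u^\perp}{d}\to\frac{\mathbb E(U_B-a_BZ)^2}{\gamma-1}.
$$

Hence $\|v_0\|\to N_B<m$.

**Part II: The construction.** Let $\mathcal E_X$ be the event that, for all $i$, $|K_{ii}-1|\le\eta_n$ and the conditional covariance of $(y_i,z_i)$ given $X$ is within $\eta_n$ of its limit. Choose $\eta_n\downarrow0$ so slowly that $\mathcal E_0=\mathcal E_X\cap\{\|v_0\|\le m\}$ eventually has probability at least $1-n^{-3}$. Define

$$
I=\{\xi:\mathbb P(\mathcal E_0^c\mid\|x_1\|=\xi)>1/n\},\qquad
\mathcal E=\mathcal E_0\cap\{\|x_i\|\notin I\text{ for all }i\}.
$$

Markov's inequality gives $\mathbb P(\|x_1\|\in I)\le n^{-2}$. For $\xi\notin I$ we then have $\mathbb P(\mathcal E^c\mid\|x_1\|=\xi)\le2/n$ and $|\xi^2/d-1|\le\eta_n$.

On $\mathcal E$, let $v$ be $v_0$ plus a uniformly random vector of $\ker X$ of length $(m^2-\|v_0\|^2)^{1/2}$. Off $\mathcal E$, draw $v$ independently and uniformly from the sphere of radius $m$. The construction commutes with permutations of the observations and orthogonal transformations of $\mathbb R^d$, which proves (a).

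**Part III: The likelihood ratio.** The statistic $(\|x_1\|,x_1^\top v)$ determines the orbit of $(x_1,v)$. By (a), it suffices to compare its laws under $P_n$ and $Q_n$. The law of $\|x_1\|$ is the same under both.

Let $q_n(\cdot\mid\xi)$ be the density of $x^\top v$ under $Q_n$ given $\|x\|=\xi$. It is proportional to $\big(1-u^2/(m\xi)^2\big)_+^{(d-3)/2}$. It therefore converges to $q$ uniformly on compact sets, uniformly over $\xi\notin I$.

If $\xi\in I$, then $v$ is drawn independently and the likelihood ratio is $1\le\lambda$. Now let $\xi\notin I$. On $\mathcal E$ we have $x_1^\top v=u_1$. Given $X\in\mathcal E_X$, the variable $z_1$ is centered Gaussian with variance $\zeta^2+O(\eta_n)$, so $u_1$ has density at most $(1+o(1))p_B$. The conditional density of $x_1^\top v$ is thus at most

$$
(1+o(1))p_B+\tfrac2nq_n(\cdot\mid\xi)\le(\lambda+o_B(1)+o(1))\,q_n(\cdot\mid\xi),
$$

by (10) and the compact support of $p_B$.

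The same conditioning bounds the total variation distance in (c) by $S_\zeta(B)+o(1)$. Letting $B=B_n\to\infty$ slowly proves (b) and (c). ∎

## Appendix C. Proof of Theorem 2

Throughout, $Z=\hat Y$. We have $\mathbb E[R\mid Z]=\beta Z$, where $\beta=\sigma^2\gamma/\kappa\le\sigma^2$. For $\kappa<2$, a Gaussian integral gives

$$
J:=\int\frac{z^2p_{\hat\tau}(z)^2}{q(z)}\,dz=\frac{m^2\sqrt\kappa}{(2-\kappa)^{3/2}},
$$

so the constant in part (ii) of the theorem is $1/(4\beta^2J)$.

### C.1 A lower bound and an upper bound

**Lemma C.1.** *Suppose $T_t$ is feasible for $\hat Y$, $\delta>0$, and $\liminf_n\mathsf{Cost}_n(\epsilon)\le\delta$. Then*

$$
\Delta\le\psi_{\hat\tau}(t)+\lambda(\delta-\psi_m(t))+2\beta\hat\tau^2S_{\hat\tau}(t)+2\beta\sqrt{J_t}\big(\sqrt\delta+\sqrt{\psi_m(t)}\big),
\tag{11}
$$

*where $J_t=\int_{-t}^tz^2p_{\hat\tau}^2/q\,dz+\lambda\,\mathbb E[Z^2;|Z|>t]$.*

*Proof.* For $\phi=[\,\cdot\,]_t+g$,

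$$
\mathbb E(\phi(U)-Y)^2=\epsilon_\sigma^2+\mathbb E(\phi(U)-Z)^2+2\beta\,\mathbb E[Z(Z-[Z]_t)]-2\beta\,\mathbb E[Zg(U)].
$$

Lemma 4.3(c) bounds the second term, and the third equals $2\beta\hat\tau^2S_{\hat\tau}(t)$. By Cauchy–Schwarz and Lemma 4.3(b),

$$
|\mathbb E[Zg(U)]|\le\big(\mathbb E[Z^2(p/q)(U)]\big)^{1/2}\|g\|_q\le\sqrt{J_t}\big(\|\phi-\mathrm{id}\|_q+\sqrt{\psi_m(t)}\big).
$$

Now apply Lemma 4.2. ∎

For Borel $\phi$ of at most linear growth and real $z,r$, define

$$
\Gamma_\phi(z,r)=\inf_u\Big\{(\phi(u)-z)^2+2r(u-\phi(u))+\frac{\sigma^2}{4}(u-z)^2\Big\}.
$$

Write $u-\phi(u)=(u-z)+(z-\phi(u))$ and complete squares. For $0<\alpha\le1$, the expression in braces is at least

$$
(1-\alpha)(\phi(u)-z)^2-(\alpha^{-1}+4\sigma^{-2})r^2 .
\tag{12}
$$

In particular, $|\Gamma_\phi(z,r)|\le C_{\phi,\sigma}(1+z^2+r^2)$.

**Lemma C.2.** *If $\mathbb E\Gamma_\phi(Z,R)>\Delta$, then $\limsup_n\mathsf{Cost}_n(\epsilon)\le\|\phi-\mathrm{id}\|_q^2$.*

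*Proof.* Take $\mathcal F=\{x\mapsto\phi(v^\top x):\|v\|=m\}$. The choice $v=m\mu/\|\mu\|$ gives $\mathsf{Excess}(\mathcal F)\le\|\phi-\mathrm{id}\|_q^2+o(1)$.

For any $v$ on the sphere, put $u=Xv$. Since $X^\top r=d\sigma^2\mu$,

$$
\|\phi(u)-y\|^2=\|r\|^2+\|\phi(u)-\hat y\|^2+2r^\top(u-\phi(u))+d\sigma^2\big(\|v-\mu\|^2+\|\mu\|^2-m^2\big).
\tag{13}
$$

With probability tending to one, $\|K\|\le4$, and then $d\|v-\mu\|^2\ge\|u-\hat y\|^2/4$. On this event, every member of $\mathcal F$ has training error at least

$$
\frac1n\sum_i\big(r_i^2+\Gamma_\phi(\hat y_i,r_i)\big)+\frac{d\sigma^2}{n}(\|\mu\|^2-m^2).
$$

Take expectations, using the total variation convergence and moment bounds of Appendix A. This gives $\liminf_n\mathsf{Train}(\mathcal F)\ge\epsilon_\sigma^2+\mathbb E\Gamma_\phi(Z,R)>\epsilon^2$. ∎

### C.2 Main proof

Put $\omega=e^{-t^2/2\hat\tau^2}$. The symbols $\approx$ and $\lessapprox$ hide constants and fixed powers of $1+t$, uniformly for bounded $\sigma$. By (8),

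$$
\psi_{\hat\tau}(t)\approx S_{\hat\tau}(t)\approx\omega,\qquad
\psi_m(t)\approx\omega^\kappa,\qquad
\lambda\approx\omega^{1-\kappa},\qquad
J_t\lessapprox1+\omega^{2-\kappa}.
\tag{14}
$$

If $\kappa<2$, then $J_t\to J$ as $t\to\infty$.

**Part I: Lower bounds near the threshold.** Fix $\sigma$, and suppose $\liminf_n\mathsf{Cost}_n(\epsilon)\le\delta$ with $\delta$ small. Below, $t\to\infty$ as $\delta\to0$, so Lemma 4.4 gives feasibility.

If $\kappa\ge2$, choose $t$ with $\psi_m(t)=\delta$. Then (11) and (14) give $\Delta\lessapprox\omega$, that is, $\Delta\le\delta^{1/\kappa+o(1)}$.

If $\kappa<2$, choose $t$ with $\omega=\delta^b$, where $1/\kappa<b<1/(2\kappa-2)$. Every term of (11) other than $2\beta\sqrt{J_t\delta}$ is then $o(\sqrt\delta)$. Hence $\Delta\le(2\beta\sqrt J+o(1))\sqrt\delta$.

These bounds prove positivity in (i) and the lower bounds in (ii).

**Part II: Upper bounds near the threshold.** Let $\kappa<2$. Take $\phi=\mathrm{id}-\alpha h$ with $h$ bounded and Lipschitz. Dropping the first square in $\Gamma_\phi$ gives

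$$
\Gamma_\phi(z,r)\ge2\alpha rh(z)-4\alpha^2\,\mathrm{Lip}(h)^2r^2/\sigma^2 .
$$

Thus $\mathbb E\Gamma_\phi\ge2\alpha\beta\,\mathbb E[Zh(Z)]-O(\alpha^2)$, while $\|\phi-\mathrm{id}\|_q^2=\alpha^2\|h\|_q^2$. Such $h$ are dense in $L^2(q)$, so the supremum of $\mathbb E[Zh(Z)]/\|h\|_q$ is $\sqrt J$. Lemma C.2 gives the matching upper bound.

Let $\kappa\ge2$. Take $\phi(u)=u$ for $|u|\le t$ and $\phi(u)=t^2$ otherwise, so that $\|\phi-\mathrm{id}\|_q^2\lessapprox\omega^\kappa$. For $|u|\le t$, the expression defining $\Gamma_\phi$ is at least $(|z|-t)_+^2$. For $|u|>t$, (12) with $\alpha=1/2$ shows it is at least $z^2$ whenever $|z|+|r|\le c_\sigma t^2$, for a small constant $c_\sigma>0$. It is always at least $-C_\sigma r^2$. Hence

$$
\mathbb E\Gamma_\phi\ge\psi_{\hat\tau}(t)-O(e^{-c_\sigma't^4})\approx\omega,
$$

and Lemma C.2 gives the upper bound $\Delta^{\kappa+o(1)}$.

This proves (ii). Since the cost is nondecreasing in $\epsilon$, it also shows that the cost vanishes for $\epsilon\le\epsilon_\sigma$.

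**Part III: Low noise.** Fix $\rho\ne1$ close to $1$, and let $t$ solve $\psi_1(t)=\rho\Delta$. Then $t^2=O(\log(1/\sigma))$. Since $\hat\tau=1+O(\sigma^2)$ and $m=\gamma^{-1/2}+O(\sigma^2)$, (9) gives

$$
\psi_{\hat\tau}(t)\sim\rho\Delta,\qquad\psi_m(t)\sim\mathsf C_0(\sqrt{\rho\Delta}).
$$

Also by (9), $\mathsf C_0(\sqrt{\rho\Delta})/\mathsf C_0(\sqrt\Delta)\to1$ as $\rho\to1$, uniformly in $\Delta$. It therefore suffices to show that, for small $\sigma$, $\psi_m(t)$ is a lower bound on the cost when $\rho<1$ and an upper bound when $\rho>1$.

Let $\rho<1$ and put $\gamma'=\min(\gamma,2)>1$. By (14) and $\kappa\ge\gamma$, the right side of (11) at $\delta=\psi_m(t)$ is

$$
(1+o(1))\rho\Delta+O\big(\sigma^2\Delta^{\gamma'/2}\log^C(1/\sigma)\big).
$$

Since $\Delta\ge\eta\sigma^4$, the error term is $O(\Delta\sigma^{2\gamma'-2}\log^C(1/\sigma))=o(\Delta)$. So (11) fails for small $\sigma$. By Lemmas 4.4 and C.1, $\liminf_n\mathsf{Cost}_n(\epsilon)>\psi_m(t)$.

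Let $\rho>1$ and take $\phi=[\,\cdot\,]_t$. For $|u|\le t$, the expression defining $\Gamma_\phi$ is again at least $(|z|-t)_+^2$. For $|u|>t$, (12) with $\alpha=\sigma^2$ bounds it below by $(1-\sigma^2)(|z|-t)^2-5r^2/\sigma^2$. This is nonnegative if $|r|\le\sigma^{3/2}$ and $|z|\le t-3\sqrt\sigma$. Therefore

$$
\mathbb E\Gamma_\phi\ge(1-\sigma^2)\psi_{\hat\tau}(t)-5\sigma\,\mathbb P(|Z|>t-3\sqrt\sigma)-5\sigma^{-2}\,\mathbb E\big[R^2;|R|>\sigma^{3/2}\big].
$$

By (8), the second term is $O(\sigma(1+t)^2\Delta)$. The third is exponentially small in $1/\sigma$, because $\mathbb ER^2=O(\sigma^4)$. Thus $\mathbb E\Gamma_\phi>\Delta$ for small $\sigma$, and Lemma C.2 completes the proof. ∎

## Appendix D. Proof of Theorem 3

For (i), a linear change of variables makes $\Sigma=I$. Constants $C$ depend only on $\gamma$ and $L$. It suffices to prove the claim with $C\eta$ in place of $\eta$, for small $\eta$.

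**Part I: A net of well-approximated linear functions.** Let

$$
\Theta=\{v:\|v\|\le1/\eta,\ \mathrm{dist}(\ell_v,\mathcal F)\le\sqrt\delta/\eta\}.
$$

Markov's inequality gives $\mathbb P(\mu\notin\Theta)\le C\eta^2$ and $\mathbb P(\|\mu\|>2L)\le1/4$. So $\Theta$ contains some $v_*$ with $\|v_*\|\le2L$. Let $\mathcal N\ni v_*$ be a maximal $\eta$-separated subset of $\Theta$. Then $|\mathcal N|\le(3/\eta^2)^d$.

Independent isotropic sub-Gaussian rows satisfy $\mathbb E\|X\|^2\le C(n+d)$ [15, Thm. 5.39]. Also $\epsilon_*\le L$, because $y-X\mu=\mathbb E[w\mid X,y]$. Use the net point nearest to $\mu$ when $\mu\in\Theta$, and $v_*$ otherwise. By Cauchy–Schwarz,

$$
\mathbb E\min_{v\in\mathcal N}\frac1n\|Xv-y\|^2\le\epsilon_*^2+C\eta .
\tag{15}
$$

**Part II: Selection with a bounded likelihood ratio.** Put $e_i(v)=(x_i^\top v-y_i)^2$ and $b=\gamma\log(3/\eta^2)/\eta$. For $B\ge1$, draw $v\in\mathcal N$ with probability proportional to $\exp(-b\sum_i\min(e_i(v),B))$, and define

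$$
F(B)=-\frac1{nb}\,\mathbb E\log\Big(\frac1{|\mathcal N|}\sum_{v'\in\mathcal N}e^{-b\sum_i\min(e_i(v'),B)}\Big).
$$

The Gibbs variational formula, exchangeability and (15) give

$$
0\le\mathbb E\min(e_1(v),B)\le F(B)\le\epsilon_*^2+C\eta .
$$

Deleting the first observation changes each selection probability by a factor of at most $e^{bB}$. The other observations are independent of $x_1$. So for all $g\ge0$,

$$
\mathbb Eg(x_1,v)\le e^{bB}\max_{v'\in\mathcal N}\mathbb Eg(x,v').
\tag{16}
$$

**Part III: Removing the truncation.** The function $F$ is Lipschitz, with $F'(B)=\pi_B:=\mathbb P(e_1(v)>B)$ almost everywhere. Since $0\le F\le C$, for any $B_1>1$ there is $B\in[1,B_1]$ with $B\pi_B\le C/\log B_1$. Fix this $B$, and set $a=(L/\eta)^2(bB+3\log(1/\eta))$.

Sub-Gaussianity and (16) give $\mathbb E((x_1^\top v)^2-a)_+\le2L^2\eta$. Hence

$$
\mathbb E[e_1(v);e_1(v)>B]\le2a\pi_B+4L^2\eta+2\sqrt{\pi_B\,\mathbb Ey_1^4}\le C\eta,
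$$

provided $B_1=B_1(\eta,\gamma,L)$ is large enough. Thus $\mathbb Ee_1(v)\le\epsilon_*^2+C\eta$.

For each $v'\in\mathcal N$, choose $f_{v'}\in\mathcal F$ with $\|f_{v'}-\ell_{v'}\|^2\le2\delta/\eta^2$. With $\delta=\eta^4e^{-bB_1}/2$, (16) gives $\mathbb E(f_v(x_1)-x_1^\top v)^2\le\eta^2$. Minkowski's inequality now yields

$$
\mathsf{Train}(\mathcal F)\le\mathbb E(f_v(x_1)-y_1)^2\le\epsilon_*^2+C\eta,
$$

which proves (i).

**Part IV: Sharpness.** Return to the original coordinates. Put $m_n^2=\mathbb E\|\mu\|^2$ and $\mathcal F=\{\ell_v:\|v\|=m_n\}$. Identity (13), with $\phi=\mathrm{id}$ and $m_n$ in place of $m$, gives $\mathsf{Train}(\mathcal F)\ge\epsilon_*^2$. Since $\|\Sigma\|\le1$,

$$
\mathsf{Excess}(\mathcal F)\le\mathbb E(\|\mu\|-m_n)^2\le\mathrm{Var}(\|\mu\|^2)^{1/2}.
$$

Given $X$, the vector $\mu$ is centered Gaussian with covariance $d^{-1}X^\top X(X^\top X+d\sigma^2I)^{-1}\preceq I/d$. So $\mathrm{Var}(\|\mu\|^2\mid X)\le2/d$. By eigenvalue interlacing, changing one row of $X$ changes the trace of this covariance by at most $1/d$. The Efron–Stein inequality then gives $\mathrm{Var}(\|\mu\|^2)\le2/d+n/d^2\to0$, which proves (ii). ∎
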